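\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\mat}[1]{\boldsymbol{\mathrm{#1}}}
\newcommand{\vect}{\mathrm{vec}}
\newcommand{\new}{\mathrm{PRED}}
\newcommand{\old}{\mathrm{OBS}}
\newcommand{\LMC}{\mathrm{LMC}}

\title{A Direct Proof of the Density Formula for the Linear Model of Coregionalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The linear model of coregionalization (LMC) builds a $p$-variate spatial process by mixing $p$ independent ones. Alie, Stephens and Schmidt gave a formula for its density at $n$ locations in which no $np \times np$ matrix appears. Their proof, however, goes through the inverse and the determinant of such a matrix. We prove the full statement in two displayed equations, without factorizing the covariance and without any Kronecker or trace identity. The inverse and determinant formulas become corollaries, and the conditional distributions follow in a few more lines. The main step is a substitution that is standard in the source separation literature. Our proof is simpler than the covariance-based ones, but it only matches the source separation argument in length. We also show that the substitution can be removed: the general density follows by reweighting the case of spatially independent data.
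\end{abstract}

\section{Introduction}

Likelihood-based inference for multivariate spatial data is limited by the size of the covariance matrix. With $p$ variables recorded at $n$ locations, an unstructured Gaussian likelihood costs $\cO(p^3n^3)$ operations. The linear model of coregionalization (LMC), in the full-rank form of \citet{schmidt2003} and \citet{gelfand2004}, has enough structure to avoid this cost. The main result of \citet[Proposition 1]{alie2024} is an exact expression for its density that requires only one $p \times p$ matrix and $p$ matrices of size $n \times n$ to be inverted. This note is concerned with the proof of that result.

Work on the LMC usually starts from the covariance matrix of all $np$ observations. \citet{alie2024} factorize it, building on \citet{jin2007}, and obtain formulas for its inverse and determinant that they attribute to \citet{kyzyurova2017}. The determinant of a matrix of this form had also been computed by \citet[Appendix C]{plis2005} for a model of noise in brain imaging. The same factorization, up to the ordering of the observations, appears in \citet{truffinet2023} and \citet{peruzzi2024}. We proceed in the opposite order. The density comes first, and the inverse and determinant are read from it.

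The closest argument to ours comes from source separation, where the likelihood of a mixture is routinely written as the product of the source densities times a Jacobian \citep{pham1997}. For Gaussian sources with correlated samples, see \citet{weiss2017} and, in the complex case, \citet[equations (5) and (8)]{narisawa2021}. That idea is the main step below and it is not ours. Our contribution is to show that it replaces all the matrix algebra behind Propositions 1 and 2 of \citet{alie2024}, and to give a variant that needs no Jacobian. We have not found a derivation of the density that is strictly shorter than the source separation one.

We treat spatially independent data in Section \ref{white}, where the role of the mixing matrix is easiest to see. The general results are stated in Section \ref{general} and the available proofs are compared in Section \ref{compare}. Complete proofs are in Appendices \ref{proofDens} to \ref{proofCond}.

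\section{Linear Model of Coregionalization}

Throughout, $\mat A$ is an invertible real $p \times p$ matrix with columns $\mat a_1,\dots,\mat a_p$. As in \citet{alie2024}, $\mat a_j^{-1}$ denotes row $j$ of $\mat A^{-1}$ and $\mat a_j^{-\top}$ is its transpose. The $n \times n$ matrices $\mat R_1,\dots,\mat R_p$ are symmetric positive definite and otherwise arbitrary. The operator $\vect$ stacks columns, and $\mat R \otimes \mat S$ is the block matrix whose $(i,k)$ block is $[\mat R]_{ik}\mat S$.

We rely on three textbook facts.
\begin{itemize}
\item[(F1)] If $\mat S$ is a positive definite $d \times d$ matrix, then $\cN(\mat 0,\mat S)$ has density
$$
\phi(\mat x;\mat S) = (2\pi)^{-d/2}\det(\mat S)^{-1/2}\exp(-\tfrac12 \mat x^\top \mat S^{-1}\mat x).
$$
\item[(F2)] A linear function of independent Gaussian vectors is Gaussian, and a Gaussian distribution is determined by its mean and covariance.
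\item[(F3)] For measurable $h \geq 0$ on $\R^p$, we have $\int h(\mat A\mat x)\,d\mat x = |\det(\mat A)|^{-1}\int h(\mat y)\,d\mat y$.
\end{itemize}

\subsection{Spatially Independent Specification}\label{white}

Let $\mat Z$ be a $p \times n$ matrix of independent standard normal variables, and let $g$ be its density. By (F2), the columns of $\mat A\mat Z$ are independent $\cN(\mat 0,\mat A\mat A^\top)$ vectors. By (F1), each has density
$$
\phi(\mat y;\mat A\mat A^\top) = |\det(\mat A)|^{-1}\phi(\mat A^{-1}\mat y;\mat I).
$$
Multiplying over the columns, the density of $\mat A\mat Z$ at a $p \times n$ matrix $\mat Y$ is
\begin{align}
|\det(\mat A)|^{-n}\, g(\mat A^{-1}\mat Y). \label{whiteDens}
\end{align}
In words, we undo the mixing, evaluate the density of the base processes, and divide by $|\det(\mat A)|$ once for each location.

\subsection{General LMC}\label{general}

The same rule holds when each base process has its own spatial dependence. The reason is that $\mat A$ still acts on one column at a time, while the density of the base processes is still a product over rows.

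\begin{proposition}[Density of the LMC; \citealp{alie2024}]\label{densRes}
Let $\mat W$ be a $p \times n$ random matrix with independent rows $\mat w_1^\top,\dots,\mat w_p^\top$, where $\mat w_j \sim \cN(\mat 0,\mat R_j)$. Then $\mat V = \mat A\mat W$ has density
\begin{align}
p(\mat V \mid \mat A,\mat R_1,\dots,\mat R_p) = \frac{\exp[-\frac12\sum_{j=1}^p \mat a_j^{-1}\mat V\mat R_j^{-1}\mat V^\top\mat a_j^{-\top}]}{(2\pi)^{np/2}\,|\det(\mat A)|^n\prod_{j=1}^p\det(\mat R_j)^{1/2}}. \label{dens}
\end{align}
Moreover, a random matrix has this density if and only if its vectorization is $\cN(\mat 0,\mat K)$, where
$$
\mat K = \sum_{j=1}^p \mat R_j\otimes\mat a_j\mat a_j^\top.
$$
\end{proposition}

The proof is in Appendix \ref{proofDens}. We denote this distribution by $\LMC(\mat A,\mat R_1,\dots,\mat R_p)$. To evaluate \eqref{dens}, one factorizes $\mat A$, forms $\mat A^{-1}\mat V$ and computes $p$ normal densities of dimension $n$. This takes $\cO(p^3 + p^2n + pn^3)$ operations, which is $\cO(pn^3)$ when $p \leq n$.

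The two lemmas on which the original proof rests now follow by comparing \eqref{dens} with the $\cN(\mat 0,\mat K)$ density.

\begin{corollary}[Determinant and Precision]\label{invRes}
The matrix $\mat K$ is invertible, with
$$
\det(\mat K) = \det(\mat A)^{2n}\prod_{j=1}^p\det(\mat R_j), \qquad
\mat K^{-1} = \sum_{j=1}^p \mat R_j^{-1}\otimes\mat a_j^{-\top}\mat a_j^{-1}.
$$
\end{corollary}

For prediction, split the locations into two groups, so that $\mat V = (\mat V_\old,\mat V_\new)$ and
$$
\mat R_j = \begin{pmatrix}
\mat R^{(j)}_\old & \mat R^{(j)}_{\old,\new}\\
\mat R^{(j)}_{\new,\old} & \mat R^{(j)}_\new
\end{pmatrix}.
$$
The kriging weights and the residual covariance of base process $j$ are
$$
\mat H_j = (\mat R^{(j)}_\old)^{-1}\mat R^{(j)}_{\old,\new}, \qquad
\mat S_j = \mat R^{(j)}_\new - \mat R^{(j)}_{\new,\old}\mat H_j.
$$

\begin{proposition}[Prediction under the LMC; \citealp{alie2024}]\label{condRes}
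Conditionally on $\mat V_\old$,
$$
\mat V_\new - \sum_{j=1}^p \mat a_j\mat a_j^{-1}\mat V_\old\mat H_j \sim \LMC(\mat A,\mat S_1,\dots,\mat S_p).
$$
\end{proposition}

\citet{alie2024} prove this from the formula for the precision matrix, and interpret it as kriging each base process separately. In Appendix \ref{proofCond}, we use that interpretation as the proof.

\subsection{Comparison with Earlier Proofs}\label{compare}

The proof of Proposition \ref{densRes} in \citet[Appendix A]{alie2024} introduces a permutation matrix and writes $\mat K$ as a product of five matrices of size $np \times np$. It then establishes one lemma for the inverse and another for the determinant, and inserts both in the $np$-dimensional normal density. Two vectorization identities and the cyclic property of the trace bring the exponent to its final form. None of these steps occurs in our proof. We use (F1) in dimension $n$ and (F3) in dimension $p$. The Kronecker product enters only through its definition, because the statement mentions it.

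Compared with the source separation argument, the proof in Appendix \ref{proofDens} has the same idea and essentially the same length. The variant in Appendix \ref{reweight} saves a prerequisite, since it derives the general case from \eqref{whiteDens} without invoking (F3). Apart from basic properties of densities and expectations, it uses only (F1) and (F2), which the covariance and Jacobian routes to the full proposition both need as well. The saving is modest: the variant is a few lines longer, and (F1) is itself usually derived by a linear substitution.

\section{Discussion}

The LMC density is cheap to evaluate because independence holds across the rows of $\mat W$ while mixing acts within its columns. Vectorizing the data makes only one of these two structures block diagonal, and the permutation matrix in the original proof serves to pass from one to the other. Keeping the data as a matrix lets us use both at once.

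The argument also covers the spatially varying model of \citet{gelfand2004}, which \citet{alie2024} discuss after their proof. Suppose that column $i$ is mixed by a fixed invertible matrix $\mat A_i$, and let $f$ be the density of $\mat W$. Applying (F3) with $\mat A_i$ in column $i$ gives the density
$$
f(\mat A_1^{-1}\mat y_1,\dots,\mat A_n^{-1}\mat y_n)\prod_{i=1}^n|\det(\mat A_i)|^{-1}
$$
at the matrix with columns $\mat y_1,\dots,\mat y_n$.

\appendix

\section{Proof of Proposition \ref{densRes}}\label{proofDens}

\begin{proof}
By independence, $\mat W$ has density $f(\mat X) = \prod_{j=1}^p\phi(\mat x_j;\mat R_j)$, where $\mat x_j^\top$ is row $j$ of $\mat X$. The substitution $\mat Y = \mat A\mat X$ multiplies each of the $n$ columns by $\mat A$. Applying (F3) to one column after another, as Tonelli's theorem allows, gives for every Borel set $B \subset \R^{p\times n}$
\begin{align}
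P(\mat V\in B) = \int \ind_B(\mat A\mat X)f(\mat X)\,d\mat X = \int_B |\det(\mat A)|^{-n}f(\mat A^{-1}\mat Y)\,d\mat Y. \label{subst}
\end{align}
Row $j$ of $\mat A^{-1}\mat Y$ is $\mat a_j^{-1}\mat Y$, so by (F1) the last integrand is \eqref{dens} evaluated at $\mat Y$.

By (F2), $\vect(\mat V)$ is Gaussian with mean zero. Column $i$ of $\mat V$ is $\mat v_i = \sum_j w_{ji}\mat a_j$, and distinct rows of $\mat W$ are uncorrelated. Hence
\begin{align}
E[\mat v_i\mat v_k^\top] = \sum_{j=1}^p E[w_{ji}w_{jk}]\,\mat a_j\mat a_j^\top = \sum_{j=1}^p[\mat R_j]_{ik}\,\mat a_j\mat a_j^\top, \label{blocks}
\end{align}
which is the $(i,k)$ block of $\mat K$. The density \eqref{dens} and the condition $\vect(\mat V)\sim\cN(\mat 0,\mat K)$ therefore both characterize the distribution of $\mat A\mat W$, so they are equivalent.
\end{proof}

Equation \eqref{blocks} is the usual cross-covariance calculation for the LMC \citep{gelfand2004}. The proof of Proposition \ref{densRes} is now complete and uses nothing from what follows.

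\begin{proof}[Proof of Corollary \ref{invRes}]
Since $\vect(\mat V)$ has a density, it is not confined to a hyperplane, so $\mat K$ is positive definite. Then $\phi(\vect(\mat Y);\mat K)$ and \eqref{dens} are continuous densities of the same distribution, and they agree everywhere. Their values at $\mat Y = \mat 0$ give the determinant. Their exponents must then agree too. For $\mat Y$ with columns $\mat y_1,\dots,\mat y_n$, this reads
$$
\vect(\mat Y)^\top\mat K^{-1}\vect(\mat Y)
= \sum_{j=1}^p\sum_{i,k=1}^n(\mat a_j^{-1}\mat y_i)[\mat R_j^{-1}]_{ik}(\mat a_j^{-1}\mat y_k)
= \sum_{i,k=1}^n\mat y_i^\top\Big(\sum_{j=1}^p[\mat R_j^{-1}]_{ik}\,\mat a_j^{-\top}\mat a_j^{-1}\Big)\mat y_k.
$$
The right side is the quadratic form of the symmetric matrix $\sum_j\mat R_j^{-1}\otimes\mat a_j^{-\top}\mat a_j^{-1}$. Symmetric matrices with the same quadratic form are equal.
\end{proof}

\section{Removing the Change of Variables}\label{reweight}

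Fact (F3) was used only in \eqref{subst}. We derive that equation again without it. Take $\mat Z$ and its density $g > 0$ from Section \ref{white}, and put $\mat U = \mat A\mat Z$ and $r = f/g$. Since $f = rg$, an expectation for $\mat W$ is an expectation for $\mat Z$ weighted by $r(\mat Z)$. The density of $\mat U$ is \eqref{whiteDens}, which was obtained from (F1) and (F2). Therefore
\begin{align*}
P(\mat A\mat W\in B) &= E[\ind_B(\mat A\mat Z)\,r(\mat Z)] = E[\ind_B(\mat U)\,r(\mat A^{-1}\mat U)]\\
&= \int_B r(\mat A^{-1}\mat Y)\,|\det(\mat A)|^{-n}g(\mat A^{-1}\mat Y)\,d\mat Y
= \int_B|\det(\mat A)|^{-n}f(\mat A^{-1}\mat Y)\,d\mat Y,
\end{align*}
which is \eqref{subst}.

The principle at work is the classical invariance of likelihood ratios under one-to-one transformations of the data. A related device appears in \citet{bruinsma2020}, who connect the likelihoods of noisy data and of projected data through one ratio of normal densities per location.

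\section{Proof of Proposition \ref{condRes}}\label{proofCond}

\begin{proof}
Split each $\mat w_j$ into $\mat w_{j,\old}$ and $\mat w_{j,\new}$, and form the usual kriging residual
$$
\mat e_j = \mat w_{j,\new} - \mat H_j^\top\mat w_{j,\old}.
$$
Its covariance with $\mat w_{j,\old}$ is $\mat R^{(j)}_{\new,\old} - \mat H_j^\top\mat R^{(j)}_\old = \mat 0$. The two vectors are jointly Gaussian, so they are independent, and $\mat e_j\sim\cN(\mat 0,\mat S_j)$. The matrix $\mat S_j$ is positive definite because, for $\mat u\neq\mat 0$, the variable $\mat u^\top\mat e_j$ is a nonzero linear combination of the entries of $\mat w_j$.

Let $\mat E$ be the matrix with rows $\mat e_j^\top$. As the $\mat w_j$ are independent, $\mat E$ has independent rows and is independent of $\mat W_\old$, hence of $\mat V_\old = \mat A\mat W_\old$. Using $\mat w_{j,\old}^\top = \mat a_j^{-1}\mat V_\old$, we get
$$
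\mat V_\new = \sum_{j=1}^p\mat a_j\mat w_{j,\new}^\top = \sum_{j=1}^p\mat a_j\mat a_j^{-1}\mat V_\old\mat H_j + \mat A\mat E.
$$
The last term is independent of $\mat V_\old$, and its distribution is $\LMC(\mat A,\mat S_1,\dots,\mat S_p)$ by Proposition \ref{densRes}.
\end{proof}

\end{document}
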